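# Limits of Iteratively Reweighted Shrinkage: A Short Optimality Proof for Convex Generalized Gaussian Penalties and, from Almost Every Start, for Convex Scale-Mixture Penalties

Claude

*Autonomous unpublished manuscript*

***Abstract*—Iteratively reweighted shrinkage (IRS) never revives a coefficient that has become zero. Figueiredo, Bioucas-Dias, and Nowak stated that, for a convex penalty and a start without zeros, any limit of IRS is nevertheless optimal with probability one. We derive the deterministic part of this result from a single identity, with no subdifferential calculus and no case analysis. The published probabilistic part has a gap: we give a strictly convex penalty, not of Gaussian scale mixture (GSM) type, for which IRS converges to a non-minimizer on an open set of observations. We prove the probability-one statement for every fixed start without zeros under a class of penalties containing all $\ell_p^p$ penalties with $1\le p\le 2$. For arbitrary convex GSM penalties we prove it for almost every start, which falls short of the original claim for every start.**

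## I. Introduction

Wavelet-based image restoration often amounts to minimizing a quadratic data term plus a separable penalty. Majorizing the penalty by a quadratic gives the IRS algorithm [1], [5], in which a coefficient that reaches zero stays there. The central result of [5], its Proposition 4, asserts that this is harmless: if the penalty is convex, the start has no zeros, and the iterates converge, then the limit is almost surely a global minimizer. The assertion has a deterministic and a probabilistic part.

### A. Optimality of the Limit

The deterministic part says that a convergent run without zeros has an optimal limit. The proof in [5] uses the matrix inversion lemma and a subdifferential description of the minimizers. It then treats nonzero and zero limiting coefficients separately, and splits the latter according to the slope of the penalty at the origin. We replace these steps by one identity and one chain of inequalities, valid for the whole class of convex penalties considered there.

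### B. Absence of Zeros

The probabilistic part says that zeros almost surely never occur. The argument in [5] is valid only for the first update, and a counterexample shows that more than convexity is needed. We give two replacements:

- The first covers every start without zeros, for a class containing all convex generalized Gaussian density (GGD) penalties.
- The second covers all convex GSM penalties, but only almost every start.

Both are short, although longer than the incomplete argument they replace.

### C. Outline of the Paper

Section II describes the algorithm, the gap, and earlier work. Section III states the results, Section IV presents the counterexample, and Section V concludes. The proofs are in Appendix A.

## II. Problem Formulation

### A. Objective Function and Update Rule

Let $\mathbf A\in\mathbb R^{m\times n}$ have columns $\mathbf a_i$, let $\lambda>0$, and put

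$$L(\boldsymbol\theta)=\tfrac12\|\mathbf y-\mathbf A\boldsymbol\theta\|^2+\lambda\sum_i C(\theta_i).$$

Throughout, $C$ is even, convex, and continuously differentiable away from the origin, as in [5, Proposition 3]. We also assume $C'>0$ on $(0,\infty)$, since the weights below are otherwise undefined. For $x>0$, set

$$c(x)=\lambda C'(x),\qquad e(x)=x/c(x),$$

and let $c(0)=\lambda C'(0^+)$ and $e(0)=0$. Thus $c$ is continuous on $[0,\infty)$.

With $\mathbf E_t=\operatorname{diag}\big(e(|\theta_i^{(t)}|)\big)$, the IRS update [5, (32)–(33)] is

$$\mathbf r^{(t+1)}=(\mathbf I+\mathbf A\mathbf E_t\mathbf A^T)^{-1}\mathbf y,\qquad 
\boldsymbol\theta^{(t+1)}=\mathbf E_t\mathbf A^T\mathbf r^{(t+1)}. \tag{1}$$

These two equations give $\mathbf r^{(t+1)}+\mathbf A\boldsymbol\theta^{(t+1)}=\mathbf y$, and hence

$$c(|\theta_i^{(t)}|)\,\theta_i^{(t+1)}=|\theta_i^{(t)}|\;\mathbf a_i^T(\mathbf y-\mathbf A\boldsymbol\theta^{(t+1)}). \tag{2}$$

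If $\mathbf a_i=\mathbf 0$, the $i$-th coefficient takes its optimal value $0$ after one update and has no effect on the others. We therefore assume that no column is zero.

The observation $\mathbf y$ may have any density, in particular the Gaussian one of [5]. The start $\boldsymbol\theta^{(0)}$ does not depend on $\mathbf y$. "Null" and "almost every" refer to Lebesgue measure.

### B. Two Classes of Penalties

We use the following conditions, the first of which implies the second.

**(G)** For $x>0$, $e(x)=h(x^\gamma)$, where $\gamma>0$ and $h$ is meromorphic on $\mathbb C$ with no pole in $[0,\infty)$.

**(S)** The function $e$ is real analytic on $(0,\infty)$.

The GGD penalty $C(x)=|x|^p$, $1\le p\le2$, has $e(x)=x^{2-p}/(\lambda p)$, so it satisfies (G), with $h$ constant if $p=2$. So do $\log\cosh x$ and $|x|+\kappa x^2$, $\kappa>0$.

Every convex GSM penalty satisfies (S). Indeed, it is a positive multiple of $-\log q$, up to an additive constant, where

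$$q(x)=\int_{(0,\infty)}(2\pi\zeta)^{-1/2}\exp\big(-x^2/(2\zeta)\big)\,d\mu(\zeta)$$

and $\mu$ is a probability measure. For each $\varepsilon>0$, the integrand is uniformly bounded on $\operatorname{Re}x^2\ge\varepsilon$. Hence $q$ is analytic on $(0,\infty)$, where $q>0$ and $q'<0$.

### C. The Source of the Difficulty

Coefficient $j$ first vanishes when

$$\mathbf a_j^T(\mathbf I+\mathbf A\mathbf E_t\mathbf A^T)^{-1}\mathbf y=0. \tag{3}$$

For fixed $\mathbf E_t$, this confines $\mathbf y$ to a hyperplane. The proof of [5, Proposition 2] passes to several updates by taking a finite union of such hyperplanes. But $\mathbf E_t$ depends on $\mathbf y$ once $t\ge1$, so (3) is nonlinear. Section IV shows that its solutions can fill an open set.

### D. Related Problems and Approaches

The idea that a non-optimal singular point repels nearby iterates appears in Kuhn's analysis of the Weiszfeld algorithm [7] (see also [11]) and again in [5]. We use it too, and our simplification lies in how it is applied. The exceptional starts of the Weiszfeld algorithm are studied in [2]–[4]. Failing starts of reweighted least squares for basis pursuit appear in [14].

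The closest later result is due to Rajaratnam, Roberts, Sparks, and Dalal [13, Lemma 7 and Theorem 8]. For the $\ell_1$ penalty and a random start, under nondegeneracy assumptions, they prove that zeros are avoided. They also prove convergence, which is a hypothesis both here and in [5].

Our Proposition 2 is a counterpart of their lemma for general GSM penalties. Its method, pulling null sets back through an iteration, is standard [8], [12]. Proposition 1 uses analytic continuation that avoids countably many points, an idea borrowed from Khovanskii's $\mathcal S$-functions [6].

## III. Singularities and Optimality

### A. Avoiding the Singularities

*Definition 1:* Let $\mathcal O=(\mathbb R\setminus\{0\})^n$. A run of (1) is *zero-free* if $\boldsymbol\theta^{(t)}\in\mathcal O$ for all $t\ge0$. Its limit may have zero components.

The first result fixes the start. It rests on the observation that (3) becomes linear to first order when it is continued analytically towards $\mathbf y=\mathbf 0$.

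*Proposition 1:* Assume (G) and fix $\boldsymbol\theta^{(0)}\in\mathcal O$. Then the run is zero-free for almost every $\mathbf y$.

Discarding a null set of starts allows a weaker condition on the penalty.

*Proposition 2:* Assume (S). For almost every $\boldsymbol\theta^{(0)}$, the run is zero-free for almost every $\mathbf y$.

### B. Optimality of the Limit

The deterministic part needs neither (G) nor (S).

*Proposition 3:* Suppose that a zero-free run converges to $\boldsymbol\theta$. Put $\mathbf u=\mathbf A^T(\mathbf y-\mathbf A\boldsymbol\theta)$ and $c_i=c(|\theta_i|)$. Then

$$u_i\theta_i=c_i|\theta_i|,\qquad |u_i|\le c_i\qquad\text{for all } i, \tag{4}$$

and $\boldsymbol\theta$ is a global minimizer of $L$.

Conditions (4) are the optimality conditions [5, (37)–(38)], written without cases. Combining Proposition 3 with Propositions 1 and 2 gives the main result.

*Proposition 4:* Suppose that either

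a) $C$ satisfies (G), as every GGD penalty with $1\le p\le2$ does, and $\boldsymbol\theta^{(0)}$ is any point of $\mathcal O$; or

b) $C$ satisfies (S), as every convex GSM penalty does, and $\boldsymbol\theta^{(0)}$ lies outside a null set depending only on $\mathbf A$, $\lambda$, and $C$.

Then, with probability one, the run is zero-free and, if it converges, its limit satisfies (4) and is a global minimizer of $L$.

## IV. A Counterexample for General Convex Penalties

The next result is not needed for Proposition 4. It shows that the standing assumptions on $C$ do not suffice, even when the quadratic majorizers are valid.

*Proposition 5:* Let $\lambda=1$ and

$$\mathbf A=\begin{bmatrix}1&1&1&0\\0&1&-1&1\end{bmatrix}.$$

There are an even, strictly convex, continuously differentiable $C$, satisfying

$$C(x)\le C(\xi)+\frac{x^2-\xi^2}{2e(|\xi|)}\qquad(x\in\mathbb R,\ \xi\ne0), \tag{5}$$

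and a start in $\mathcal O$, such that for every $\mathbf y\in(6,12)\times(0,1)$ the run converges to a point that does not minimize $L$.

This failure has positive probability under Gaussian noise. The penalty constructed violates (S), so it does not refute the claim of [5] restricted to GSM priors. It does show that the proof given there, which uses no property that this penalty lacks, is incomplete.

## V. Concluding Remarks

Optimality of the limit of a zero-free run follows in a few lines from (2). Excluding zeros requires more than convexity, and analyticity supplies what is missing in the cases treated here.

For convex GGD penalties, which include the convex penalty used in the experiments of [5], the original statement is recovered in full. For convex GSM penalties outside (G), we have not determined in general whether the null set of excluded starts can contain a point of $\mathcal O$.

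## Appendix A: Proofs

We use the standard fact that a real analytic function on a connected open set either vanishes identically or has a null zero set [10].

### A.1. Proof of Proposition 1

*Proof:* Let $U_t$ be the set of $\mathbf y$ for which $\boldsymbol\theta^{(0)},\dots,\boldsymbol\theta^{(t)}\in\mathcal O$, so that $U_0=\mathbb R^m$. By induction, $U_t$ is open, and $\mathbf r^{(t+1)}$ and $\boldsymbol\theta^{(t+1)}$ are real analytic on it. The set $U_t\setminus U_{t+1}$ is the union over $j$ of the zero sets of $f_j(\mathbf y)=\mathbf a_j^T\mathbf r^{(t+1)}$. It therefore suffices to show that $f_j$ does not vanish identically on any component of $U_t$.

Put $\mathbf K_0=\mathbf E_0$ and $\mathbf K_s=h(0)\mathbf I$ for $s\ge1$, noting that $h(0)=e(0^+)\ge0$. Since $\mathbf a_j\ne\mathbf 0$, each component contains a point $\mathbf v$ with

$$\mathbf a_j^T(\mathbf I+\mathbf A\mathbf K_t\mathbf A^T)^{-1}\mathbf v\ne0. \tag{6}$$

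Take $\mathbf y=\mathbf v/z$, and regard the iterates as analytic functions of $z$ near $1$.

For $w\in\mathbb C$, write $g\rightsquigarrow w$ if $g$ continues analytically along all but countably many rays from $1$ in $\mathbb C$, and tends to $w$ at infinity along each. This relation respects sums and products, and obeys two further rules:

1. If $g\rightsquigarrow w$ and $\varphi$ is meromorphic on $\mathbb C$, with no pole at $g(1)$ or $w$, then $\varphi(g)\rightsquigarrow\varphi(w)$.
2. If $g\rightsquigarrow0$ and $g(1)>0$, then $g^\gamma\rightsquigarrow0$.

Indeed, the continuations of $g$ along segments from $1$ form a single holomorphic function on a star-shaped open set, its Mittag-Leffler star. This function takes each value other than $g(1)$ at most countably often. We may thus discard the rays on which it meets a pole of $\varphi$ (rule 1) or the value $0$ (rule 2). The composition continues along the remaining rays, and $|g^\gamma|=|g|^\gamma$ on every branch.

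We now show that $\mathbf E_s\rightsquigarrow\mathbf K_s$, entrywise, for $s\le t$. This is trivial for $s=0$. If it holds for $s$, then $\det(\mathbf I+\mathbf A\mathbf E_s\mathbf A^T)$ is positive both at $z=1$ and in the limit. Cramer's rule and rule 1 give

$$z\,\mathbf r^{(s+1)}\rightsquigarrow(\mathbf I+\mathbf A\mathbf K_s\mathbf A^T)^{-1}\mathbf v. \tag{7}$$

Since $1/z\rightsquigarrow0$, (1) yields $\boldsymbol\theta^{(s+1)}\rightsquigarrow\mathbf 0$. If $s<t$, then $|\theta_i^{(s+1)}|=\pm\theta_i^{(s+1)}>0$, with a fixed sign, for real $z$ near $1$. Rules 2 and 1 then give $\mathbf E_{s+1}\rightsquigarrow h(0)\mathbf I$, completing the induction.

By (6) and (7) with $s=t$, a continuation of $zf_j(\mathbf v/z)$ has a nonzero limit. Hence $f_j$ does not vanish identically near $\mathbf v$. ■

For the $\ell_1$ penalty, all these functions of $z$ are rational. The rays and both rules can then be dropped, and one simply lets $z\to\infty$.

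### A.2. Proof of Proposition 2

*Proof:* If $e$ is constant on $(0,\infty)$, Proposition 1 applies, so assume it is not. Fix $\mathbf y$ with $\mathbf b=\mathbf A^T\mathbf y\in\mathcal O$, which excludes only $n$ hyperplanes. By (2), the update on $\mathcal O$ is $T=S\circ D$, where

$$D(\boldsymbol\theta)=\big(1/e(|\theta_i|)\big)_i,\qquad 
S(\mathbf d)=(\mathbf A^T\mathbf A+\operatorname{diag}\mathbf d)^{-1}\mathbf b,\quad \mathbf d\in(0,\infty)^n.$$

Under each of these maps, preimages of null sets are null:

- The zeros of $e'$ are isolated in $(0,\infty)$, so $D$ is a local diffeomorphism outside countably many hyperplanes.
- Each component of $S$ is rational, and is not identically zero because $\tau S(\tau,\dots,\tau)\to\mathbf b$ as $\tau\to\infty$. Thus $\mathbf x=S(\mathbf d)$ lies in $\mathcal O$ for almost every $\mathbf d$. For such $\mathbf d$ we have $d_i=(\mathbf b-\mathbf A^T\mathbf A\mathbf x)_i/x_i$. This inverse is smooth on $\mathcal O$, so it sends null sets to null sets.

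The starts whose runs are not zero-free form the set $\bigcup_{t\ge0}T^{-t}(\mathbb R^n\setminus\mathcal O)$, which is therefore null. The set of such pairs $(\boldsymbol\theta^{(0)},\mathbf y)$ is Borel, and Fubini's theorem finishes the proof. ■

### A.3. Proof of Proposition 3

*Proof:* Letting $t\to\infty$ in (2) and multiplying by $\operatorname{sign}\theta_i$ gives $c_i|\theta_i|=u_i\theta_i$.

If $|u_i|>c_i$, choose $\rho>1$ with $|u_i|>\rho c_i$. Then (2) gives $|\theta_i^{(t+1)}|\ge\rho|\theta_i^{(t)}|>0$ for all large $t$, contradicting convergence. This proves (4).

For any $\mathbf x\in\mathbb R^n$, the tangent inequality for $C$ on $[0,\infty)$ and (4) give

$$\lambda C(x_i)-\lambda C(\theta_i)\ \ge\ c_i\big(|x_i|-|\theta_i|\big)\ \ge\ u_i(x_i-\theta_i).$$

Summing over $i$ and expanding the data term yields

$$L(\mathbf x)-L(\boldsymbol\theta)\ge\tfrac12\|\mathbf A(\mathbf x-\boldsymbol\theta)\|^2\ge0.\qquad\blacksquare$$

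### A.4. Proof of Proposition 5

*Proof:* Define $C(x)=\int_0^{|x|}\xi/e(\xi)\,d\xi$, where

$$e(x)=\begin{cases}
\max\{\sqrt x,\ 13x-x^3\}, & 0\le x\le2,\\
14+2x, & 2\le x\le 9/2,\\
52(x/9)-16(x/9)^3-1, & 9/2\le x\le9,\\
26+x, & x\ge9.
\end{cases}$$

The pieces agree at the junctions, with values $18$, $23$, and $35$. On each piece, $e(x)$ is strictly increasing and $e(x)/x$ is strictly decreasing. Also $x/e(x)\to0$ as $x\to0^+$. Hence $C$ is strictly convex and continuously differentiable. The derivative of $\tau\mapsto C(\sqrt\tau)$ is $1/(2e(\sqrt\tau))$, which decreases, so this function is concave and (5) holds.

*A zero occurs.* Choose a positive start with $\mathbf E_0=\operatorname{diag}(9,1,1,1)$. Write $\mathbf y=(12s,4w)^T$, where $1/2<s<1$ and $0<w<1/4$. Since $\mathbf I+\mathbf A\mathbf E_0\mathbf A^T=\operatorname{diag}(12,4)$,

$$\boldsymbol\theta^{(1)}=(9s,\ s+w,\ s-w,\ w)^T.$$

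The points $s\pm w$ lie in $(1/4,5/4)$, where $e(x)=13x-x^3$. Also $e(9s)=52s-16s^3-1$. Therefore

$$(\mathbf I+\mathbf A\mathbf E_1\mathbf A^T)\begin{bmatrix}1\\0\end{bmatrix}
=\begin{bmatrix}1+e(9s)+e(s+w)+e(s-w)\\ e(s+w)-e(s-w)\end{bmatrix}
=\frac{13-3s^2-w^2}{2}\,\mathbf y.$$

Thus $\mathbf r^{(2)}$ is a multiple of $(1,0)^T$, which is orthogonal to $\mathbf a_4$. It follows that $\theta_4^{(t)}=0$ for all $t\ge2$.

*No minimizer has this zero.* At a minimizer with residual $\mathbf r=\mathbf y-\mathbf A\boldsymbol\theta$, we have $\mathbf a_i^T\mathbf r=C'(\theta_i)$ for all $i$. If $\theta_4=0$, then $r_2=0$, so $C'(\theta_2)=C'(\theta_3)$ and $\theta_2=\theta_3$. But then $r_2=y_2>0$, a contradiction.

*The run converges.* We use the usual argument for monotone algorithms [9]. The update map $T$ is continuous on $\mathbb R^4$, because $e$ is continuous on $[0,\infty)$. By (2), $T\boldsymbol\theta$ is the unique minimizer of the quadratic majorizer given by (5), among vectors supported within the support of $\boldsymbol\theta$. Hence $L(T\boldsymbol\theta)<L(\boldsymbol\theta)$ unless $T\boldsymbol\theta=\boldsymbol\theta$.

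Since $L$ is coercive, the run is bounded. Every cluster point satisfies $L(T\boldsymbol\theta)=L(\boldsymbol\theta)$ and so is fixed, which forces $\boldsymbol\theta^{(t+1)}-\boldsymbol\theta^{(t)}\to\mathbf 0$. By (2), a fixed point minimizes the strictly convex function $L$ on the coordinate subspace given by its support, so there are at most $16$ fixed points. A bounded sequence with vanishing increments and finitely many cluster points converges. Its limit has $\theta_4=0$, and so is not a minimizer. ■
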